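# Facial Exposedness of Homogeneous Convex Cones via the Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Truong and Tunçel that every face of a homogeneous cone (closed, convex, pointed, with nonempty interior in $\mathbb{R}^n$) is exposed. The proof starts from the definition of homogeneity and uses no Siegel domains, $T$-algebras or matrix representations. Let $z\mapsto z^*$ be the duality mapping, $e$ an interior point of the cone, and $x$ a relative interior point of a face. We show that $t(x+te)^*$ is a bounded rational function of small $t>0$, and that its limit at $t=0$ exposes the face. The same argument applies to pointed hyperbolicity cones.

**Keywords:** convex optimization, homogeneous cones, facially exposed, duality mapping, characteristic function, hyperbolicity cones

**AMS Subject Classification:** 52A20, 90C25, 90C51

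## 1 Introduction

Interior-point methods handle a cone constraint through a barrier defined inside the cone (see Nesterov and Nemirovskii [16]). Questions of degeneracy and duality depend instead on the faces of the cone. Homogeneous cones, which include the positive semidefinite and second order cones, behave well in both respects. Güler [8] related their barriers to the classical characteristic function, and Truong and Tunçel [20, Theorem 3.6] proved that all of their faces are exposed. The latter theorem is our subject.

The proof in [20] builds the cone by the recursive Siegel construction, determines its extreme rays, and proceeds by induction on the rank. Other routes are now available. Chua [1] and Faybusovich [5] represented homogeneous cones as slices of positive semidefinite cones, and such slices are facially exposed (Ramana and Goldman [17]). Güler [9] showed that homogeneous cones are hyperbolicity cones, which are facially exposed by a theorem of Renegar [18]. Stronger properties are also known: facial dual completeness (Chua and Tunçel [3]), amenability (Lourenço, Roshchina and Saunderson [15]) and projectional exposedness (Gouveia, Ito and Lourenço [7]). See also Chua [2] for an explicit description of the faces.

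Each of these routes first gives an algebraic model to an arbitrary homogeneous cone, using the structure theory originating with Vinberg [21]. The remaining deduction can be brief, but the existence of the model is a substantial theorem. The proof below needs no model and no induction. Besides calculus and elementary convexity, it uses one textbook fact: the orbit map of a transitive Lie group action has surjective derivative. For completeness, the Appendix proves the case we need from scratch. We do not recover the stronger properties just mentioned.

Section 2 fixes notation and derives three classical properties of the duality mapping. In Section 3, we draw two consequences from homogeneity, prove the theorem, and note that the argument also covers pointed hyperbolicity cones.

## 2 Notation and Background

We use the standard inner product and norm on $\mathbb{R}^n$. Throughout, $K\subset\mathbb{R}^n$ is a closed convex cone that is pointed and has nonempty interior $\mathrm{int}(K)$. We write $y\preceq z$ for $z-y\in K$. The dual cone

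$$K^*:=\{s\in\mathbb{R}^n:\langle s,y\rangle\ge 0,\ \forall y\in K\}$$

is closed and also has nonempty interior. If $K$ contains the closed ball of radius $r>0$ about $z$, then $z-ru\in K$ for every unit vector $u$. Hence

$$r\,y\preceq\|y\|\,z\quad\forall y\in\mathbb{R}^n,\qquad\text{and}\qquad r\|s\|\le\langle s,z\rangle\quad\forall s\in K^*. \tag{1}$$

A *face* of $K$ is a nonempty convex cone $P\subseteq K$ such that $u,v\in K$ and $u+v\in P$ imply $u,v\in P$. It is *exposed* if $P=\{y\in K:\langle s,y\rangle=0\}$ for some $s\in K^*$.

The invertible matrices $g$ with $gK=K$ form a closed subgroup $\mathrm{Aut}(K)$ of $GL_n(\mathbb{R})$. We call $K$ *homogeneous* if this group is transitive on $\mathrm{int}(K)$. The Lie algebra of $\mathrm{Aut}(K)$ is

$$\mathfrak g:=\{A\in\mathbb{R}^{n\times n}:\exp(tA)\in\mathrm{Aut}(K),\ \forall t\in\mathbb{R}\}.$$

Since $K$ is a cone, $I\in\mathfrak g$.

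The *characteristic function* and the *duality mapping* are defined for $z\in\mathrm{int}(K)$ by

$$\phi(z):=\int_{K^*}\exp(-\langle s,z\rangle)\,ds,\qquad z^*:=-\nabla\ln\phi(z)=\frac1{\phi(z)}\int_{K^*}s\,\exp(-\langle s,z\rangle)\,ds.$$

By (1), the integrands decay exponentially in $\|s\|$, locally uniformly in $z$. This gives convergence and justifies differentiation under the integral sign. The following properties go back to Koecher [13] and Vinberg [21]; see also Faraut and Korányi [4, Chapter I].

**Proposition 2.1** *Let $z\in\mathrm{int}(K)$. Then*

*(a) $\langle z^*,y\rangle>0$ for all $y\in K\setminus\{0\}$; in particular, $z^*\in K^*$;*

*(b) $\langle (gz)^*,gy\rangle=\langle z^*,y\rangle$ for all $g\in\mathrm{Aut}(K)$ and $y\in\mathbb{R}^n$;*

*(c) $\langle z^*,Az\rangle=\mathrm{tr}(A)$ for all $A\in\mathfrak g$; in particular, $\langle z^*,z\rangle=n$.*

**Proof.** For $y\in K\setminus\{0\}$, the function $\langle\cdot,y\rangle$ is nonnegative on $K^*$ and vanishes only on a hyperplane. This gives (a). For $g\in\mathrm{Aut}(K)$ we have $g^TK^*=K^*$, so the substitution $s\mapsto g^Ts$ yields

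$$\ln\phi(gz)=\ln\phi(z)-\ln|\det g|.$$

Differentiating with respect to $z$ in the direction $y$ gives (b). Taking $g=\exp(tA)$, for which $\ln|\det g|=t\,\mathrm{tr}(A)$, and differentiating at $t=0$ gives (c). $\square$

## 3 Homogeneous cones, their duality mapping, and their faces

### 3.1 Two consequences of homogeneity

In this subsection, $K$ is homogeneous and $e\in\mathrm{int}(K)$ is fixed. First, an estimate that holds at $e$ by compactness can be carried to every interior point.

**Lemma 3.1** *There exists $c>0$ such that*

$$y\preceq c\,\langle z^*,y\rangle\,z\qquad\text{for all }y\in K,\ z\in\mathrm{int}(K).$$

**Proof.** By Proposition 2.1(a) and compactness, there is $\delta>0$ with $\langle e^*,y\rangle\ge\delta\|y\|$ for all $y\in K$. Take $r$ as in (1) for the point $e$, and let $c:=1/(r\delta)$. Then $y\preceq c\langle e^*,y\rangle e$ for all $y\in K$. Applying $g\in\mathrm{Aut}(K)$ and using Proposition 2.1(b), we get

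$$gy\preceq c\,\langle (ge)^*,gy\rangle\,ge.$$

Here $ge$ can be any point of $\mathrm{int}(K)$, and $gy$ then ranges over $K$. $\square$

Second, transitivity has the infinitesimal form

$$\{Ae:A\in\mathfrak g\}=\mathbb{R}^n. \tag{2}$$

Indeed, $\mathrm{Aut}(K)$ is a Lie group, being closed in $GL_n(\mathbb{R})$. The map $g\mapsto ge$ is equivariant, so it has constant rank. It is onto $\mathrm{int}(K)$, so that rank is $n$ (see [14, Theorems 20.12, 7.25 and 4.14]). Its derivative at $I$ is $A\mapsto Ae$, which gives (2). The Appendix contains a proof without Lie theory.

By (2), Proposition 2.1(c) supplies enough linear equations to solve for the duality mapping.

**Lemma 3.2** *Let $x\in K$. For all sufficiently small $t>0$, the coordinates of $(x+te)^*$ are given by rational functions of $t$.*

**Proof.** Choose $A_1,\dots,A_n\in\mathfrak g$ such that $A_ie$ is the $i$th standard basis vector. For $t>0$ we have $x+te\in\mathrm{int}(K)$, and Proposition 2.1(c) gives

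$$\langle (x+te)^*,\,A_ix+tA_ie\rangle=\mathrm{tr}(A_i),\qquad i=1,\dots,n.$$

In matrix form, $(M+tI)(x+te)^*=b$, where $M$ has rows $(A_ix)^T$ and $b_i:=\mathrm{tr}(A_i)$. The matrix $M+tI$ is singular for at most $n$ values of $t$. For all other $t>0$, Cramer's rule applies. $\square$

### 3.2 Faces of homogeneous cones

For a positive semidefinite matrix $x$, the matrices $t(x+tI)^{-1}$ converge, as $t\downarrow0$, to the orthogonal projector onto the null space of $x$. This projector exposes the smallest face containing $x$. The same formula works for every homogeneous cone, with the duality mapping in place of the inverse.

**Theorem 3.1** *Every face of a homogeneous cone $K$ is exposed (Truong and Tunçel [20]). More precisely, let $P$ be a face of $K$, let $x$ be in the relative interior of $P$, and let $e\in\mathrm{int}(K)$. Then*

$$\bar s:=\lim_{t\downarrow0}\,t\,(x+te)^*$$

*exists, belongs to $K^*$, and satisfies $P=\{y\in K:\langle\bar s,y\rangle=0\}$.*

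**Proof.** For $t>0$, let $s(t):=t(x+te)^*\in K^*$. By Proposition 2.1(c),

$$\langle s(t),x\rangle+t\langle s(t),e\rangle=nt.$$

Both terms on the left are nonnegative. Therefore,

$$0\le\langle s(t),x\rangle\le nt\qquad\text{and}\qquad\langle s(t),e\rangle\le n. \tag{3}$$

By the last inequality and (1), $s(t)$ is bounded. By Lemma 3.2, it is rational for small $t>0$. It therefore has no pole at $0$, and

$$s(t)=\bar s+tw+O(t^2)\qquad\text{as }t\downarrow0, \tag{4}$$

for some $\bar s,w\in\mathbb{R}^n$. Since $K^*$ is closed, $\bar s\in K^*$. By (3), $\langle\bar s,x\rangle=0$.

Let $y\in P$. Since $x$ is in the relative interior of $P$, we have $x-\epsilon y\in P$ for some $\epsilon>0$. Thus $0\le\epsilon\langle\bar s,y\rangle\le\langle\bar s,x\rangle=0$, and so $\langle\bar s,y\rangle=0$.

Conversely, let $y\in K$ satisfy $\langle\bar s,y\rangle=0$. By (4),

$$0\le\langle(x+te)^*,y\rangle=\frac{\langle s(t),y\rangle}{t}\longrightarrow\langle w,y\rangle=:\lambda\qquad\text{as }t\downarrow0.$$

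Lemma 3.1 gives $y\preceq c\,\langle(x+te)^*,y\rangle\,(x+te)$ for every $t>0$. Since $K$ is closed, we obtain $y\preceq c\lambda x$ in the limit. So $y$ and $c\lambda x-y$ both lie in $K$, and their sum $c\lambda x$ lies in the face $P$. Hence $y\in P$. $\square$

The ingredients of this proof have precedents. Lemma 3.1 is a version of a standard property of self-concordant barriers [16, Chapter 2]. The rationality of the duality mapping is known from the algebraic theory (see, for instance, Kai and Nomura [12]). Our derivation of it follows the usual treatment of logarithmic gradients on prehomogeneous vector spaces (Sato and Kimura [19]).

The pair $(x+te,s(t))$ imitates a primal-dual central path. Obtaining strictly complementary solutions as limits of interior points is familiar in linear programming (Güler and Ye [10]). In semidefinite programming, strict complementarity is known to give analyticity of the central path at its endpoint (Halická [11]). Above, the implication runs the other way: homogeneity gives regularity at the endpoint, and regularity gives exposedness. We are not aware of an earlier proof of Theorem 3.1 along these lines.

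### 3.3 An application to hyperbolicity cones

The proof of Theorem 3.1 used only four properties of the map $z\mapsto z^*$: it takes values in $K^*$, the product $\langle z^*,z\rangle$ is constant, and the conclusions of Lemmas 3.1 and 3.2 hold. These can be checked directly in another setting.

Let $p$ be a homogeneous polynomial of degree $d$ with $p(e)\neq0$, such that $\lambda\mapsto p(\lambda e-y)$ has only real roots for every $y\in\mathbb{R}^n$. Its *hyperbolicity cone* $K$ consists of those $y$ for which all these roots are nonnegative. Gårding [6] proved that $K$ is a closed convex cone with $e$ in its interior, and that any $z\in\mathrm{int}(K)$ may replace $e$ in this definition without changing $K$.

**Corollary 3.1** (Renegar [18, Theorem 23]) *Every face of a pointed hyperbolicity cone $K$ is exposed.*

**Proof.** For $z\in\mathrm{int}(K)$, use the rational map $\sigma(z):=\nabla p(z)/p(z)$ in place of $z^*$. Euler's identity gives $\langle\sigma(z),z\rangle=d$. For $y\in K$, let $\lambda_1,\dots,\lambda_d\ge0$ be the roots of $\lambda\mapsto p(\lambda z-y)$, and let $\mu$ be their sum. From $p(z+\tau y)=p(z)\prod_i(1+\tau\lambda_i)$ we get $\langle\sigma(z),y\rangle=\mu\ge0$. Hence $\sigma(z)\in K^*$. The roots corresponding to $\mu z-y$ are $\mu-\lambda_i\ge0$, so $y\preceq\langle\sigma(z),y\rangle z$. The proof of Theorem 3.1 now applies with $c=1$ and with $d$ in place of the constant $n$. $\square$

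## APPENDIX

We prove (2) directly, adapting von Neumann's classical limit argument for closed matrix groups. Let $K$ be homogeneous, $e\in\mathrm{int}(K)$ and $v\in\mathbb{R}^n\setminus\{0\}$. Since $\mathfrak g$ is closed under scalar multiplication, it suffices to find $A\in\mathfrak g$ such that $Ae$ is a nonzero multiple of $v$. Matrices carry the operator norm.

Let $e_k:=e+v/k$, with $k$ large enough that $\frac12e\preceq e_k\preceq2e$. Choose $h_k\in\mathrm{Aut}(K)$ with $h_ke=e_k$. The set $B:=\{y:-e\preceq y\preceq e\}$ is a neighborhood of $0$, and it is bounded because $K$ is closed and pointed. As $h_kB=\{y:-e_k\preceq y\preceq e_k\}$, we have $\frac12B\subseteq h_kB\subseteq2B$. Thus $h_k$ and $h_k^{-1}$ are bounded. Passing to a subsequence, $h_k\to h\in\mathrm{Aut}(K)$ with $he=e$. The automorphisms $h_kh^{-1}$ send $e$ to $e_k$ and tend to $I$. Hence

$$d_k:=\inf\{\|g-I\|:g\in\mathrm{Aut}(K),\ ge=e_k\}$$

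tends to $0$. Also, $d_k\ge\|v\|/(k\|e\|)>0$.

Choose $g_k\in\mathrm{Aut}(K)$ with $g_ke=e_k$ and $\|g_k-I\|\le2d_k$, and write $g_k=I+d_kA_k$. Passing to a further subsequence, $A_k\to A$. Since $g_k=\exp\left(d_kA_k+O(d_k^2)\right)$, we have

$$g_k^{\lfloor t/d_k\rfloor}\longrightarrow\exp(tA)\qquad\text{for every }t\in\mathbb{R}.$$

As $\mathrm{Aut}(K)$ is closed in $GL_n(\mathbb{R})$, this shows that $A\in\mathfrak g$. Each $A_ke$ is a multiple of $v$, and hence so is $Ae$. If $Ae=0$, then the automorphism

$$g_k\exp(-d_kA)=I+d_k(A_k-A)+O(d_k^2)=I+o(d_k)$$

sends $e$ to $e_k$, which contradicts the definition of $d_k$ for large $k$. Therefore, $Ae$ is a nonzero multiple of $v$. $\square$
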